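\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bn}{\bar{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\title{Sparse Zeroth-Order Optimization from One Comparison per Input:
Minimax Rates for Bandit Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse stochastic zeroth-order (SZO) optimization aims to train a structured predictor from weak feedback at a cost governed by the expected number $\bn$ of active features. Its original analysis concerns stationary points of a smoothed objective, and covers neither the discontinuous loss of maximum-a-posteriori prediction nor feedback by comparisons. We determine, up to logarithms, the minimax rate for minimizing this loss \emph{globally} from one comparison per input, when preferences follow an unknown linear score. Suppose that comparisons with score gap above $\gamma$ are answered correctly with probability at least $1/2+\kappa$, and that all other answers are arbitrary. Then the rate after $T$ inputs is $\sqrt{\bn}\,\big(\gamma+1/(\kappa\sqrt T)\big)$. It is independent of the total number of features and of the number of outputs, and is attained without a margin assumption or any knowledge of the noise. We also find the minimax rates for logistic feedback and for the loss of the outputs shown during training. The optimal algorithm takes exponential time. For lattices with uniform noise, we give a polynomial-time algorithm whose sample size is quadratic in the number of active features.
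\end{abstract}

\section{Introduction}

Stochastic zeroth-order (SZO) methods optimize a function by evaluating it at perturbed parameters, and they pay for the missing gradient with a factor that grows with the dimension \cite{NS,Duchi}. In structured prediction this dimension is huge, although a single input involves few features. Sokolov, Hitschler, Ohta and Riezler \cite{Source} therefore proposed to perturb active features only, and argued that their expected number $\bn$ replaces the dimension $n$ in the iteration complexity. In their chunking task, $n$ exceeds $1.5$ million and about $0.25\%$ of the features are active.

Their analysis stops short of the learning problem that motivates it. It bounds the gradient of a smoothed nonconvex objective, which does not bound the loss of the predictor. It needs Lipschitz continuity, while the loss of maximum-a-posteriori (MAP) prediction is piecewise constant; a non-asymptotic theory for the discontinuous case is posed in \cite{Source} as an open problem. It also needs numerical losses, so their comparison rule, intended for human feedback, comes without a guarantee. The underlying question is this: if an annotator sees two outputs for each input and only says which is better, how many inputs does it take to learn a nearly optimal MAP predictor?

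We answer this question for preferences that follow a linear score. The number of inputs needed for loss $\epsilon$ is
\[
\widetilde\Theta\Big(\frac{\bn}{\kappa^2\epsilon^2}\Big),
\]
where $\kappa$ is the annotator's advantage over guessing (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The annotator may be adversarial on score gaps up to about $\epsilon/\sqrt{\bn}$, and this tolerance is also optimal. A perceptron that is told the best output uses $1/\epsilon^2$ inputs, so reducing the supervision to one bit costs a factor $\bn$, however many outputs there are. The proof has two parts. The first is an experimental design for comparisons: given any guesses about all pairwise preferences, even cyclic ones, the squared errors of $\widetilde O(\bn)$ guesses control the loss of a distinguished output. The second is an online classifier whose mistakes have polylogarithmic total squared margin in any dimension. We then treat logistic feedback, the loss incurred during training, and efficient learning on lattices. Our algorithms choose their perturbations by design, and we make no claim about the Gaussian perturbations of \cite{Source}.

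\section{Related Work}

Nonconvex SZO theory yields stationarity for Lipschitz objectives \cite{NS,KS}, and the first-order analysis of bandit structured prediction also concerns stationarity \cite{Sokolov16}. Global guarantees from comparisons are available for convex objectives that can be queried throughout a continuous domain \cite{YJ,JNR}. Here only discrete outputs can be compared.

Contextual dueling bandits usually assume a known link between score gaps and answer probabilities. Their bounds grow with the ambient dimension \cite{Saha,Bengs,Li}, an eluder dimension \cite{BenYahmed}, or the number of actions \cite{SK}. For numerical rewards, optimal design \cite{KW} and online regression give bounds in terms of the dimension of the action set \cite{Zhu}. Without a link there is no regression target. Ordinal contextual models appear in \cite{Gollapudi}, whose bounds for local feedback are linear in the number of actions, and in \cite{DKTZ}, which assumes a margin between all pairs of actions and competes with a random action. We know of no earlier global guarantee from single comparisons that is free of the ambient dimension, the number of outputs and the link.

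The closest work is that of Cohen-Addad et al.\ \cite{CA}, which builds on the inference dimension of \cite{KLMZ}. They optimize over one fixed subset of $\{0,1\}^s$ with $\widetilde O(s^2)$ exact comparisons. They also show that a short sorted chain certifies optimality, and use such chains as separation oracles. Our Lemma~\ref{lem:chain} is a quantitative form of their certificate. Lemma~\ref{lem:design} makes it stable in the Euclidean norm and valid for cyclic guesses, both of which we need for the optimal rate.

We use several standard devices: determinant doubling \cite{APS}, the tree pairs of monotonicity testing \cite{Dodis,BRY}, quicksort on a tournament \cite{AM}, and the preference perceptron \cite{SJ}. Our classifier combines experts that guess the updates of an online learner \cite{BPS}, abstaining experts \cite{FSSW}, and multiple learning rates \cite{GSV}. The lower bounds use the information inequality of \cite{RZ}. The amplification of $\gamma$ by a square root of the dimension parallels a known effect in misspecified linear bandits \cite{LSW}.

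\section{Sparse Zeroth-Order Optimization of the MAP Criterion}

\subsection{Problem Statement}

An input $x$ has a finite set $\Y(x)$ of outputs with known feature vectors $\phi(x,y)\in\R^n$. We identify outputs with their feature vectors, and assume that $\Y(x)$ has at least two elements and Euclidean diameter at most $1$. A feature is \emph{active} if it is nonzero for some output, and $\bn(x)$ counts the active features. The MAP prediction is $\hat y(x,w)=\argmax_{y\in\Y(x)}\ip wy$, with a fixed rule for ties. An unknown vector $w^*$ with $\norm{w^*}\le1$ defines
\begin{equation}
\Delta(x,y)=\max_{y'\in\Y(x)}\ip{w^*}{y'-y}\in[0,1],
\qquad F(w,x)=\Delta(x,\hat y(x,w)).
\end{equation}
The function $F(\cdot,x)$ is piecewise constant, with minimum $0$ at $w^*$.

In round $t=1,\dots,T$ the learner holds weights $w_t$, receives $x_t$, shows two outputs $y_t,y_t'\in\Y(x_t)$, and observes an answer $o_t\in\{\pm1\}$. Write $z_t=y_t-y_t'$ and $\xi_t=\ip{w^*}{z_t}$. For $\gamma\ge0$ and $0<\kappa\le1/2$, the feedback is \emph{$(\gamma,\kappa)$-reliable} if, conditionally on everything before the answer,
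\begin{equation}\label{eq:reliable}
\Pr(o_t=\sgn\xi_t)\ge\tfrac12+\kappa\qquad\text{whenever }|\xi_t|>\gamma .
\end{equation}
Subject to \eqref{eq:reliable}, both answers and inputs may be chosen by an adaptive adversary. We let $\bn\ge\E\frac1T\sum_t\bn(x_t)$ and measure
\[
R_T=\E\,\frac1T\sum_{t=1}^TF(w_t,x_t).
\]
For i.i.d.\ inputs, $R_T$ is the expected value of the objective $f(w)=\E_xF(w,x)$ at a uniformly chosen iterate.

For example, suppose that the annotator compares task losses $\psi_x(\ip{w^*}y+\zeta(x,y))$, where $|\zeta|\le\gamma/2$ and $\psi_x$ is any strictly decreasing function, possibly discontinuous and different for every input. This feedback is $(\gamma,1/2)$-reliable. Some connection between feedback and features is unavoidable: a loss that is constant except at one of $2^s$ taggings takes exponentially many evaluations to minimize.

Throughout, $T\ge2$, $a_+=\max\{a,0\}$, and $C,c>0$ are absolute constants that may change from line to line.

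\subsection{Convergence Analysis}

We begin with a single input. The first lemma reduces an ordered output set to a short chain.

\begin{lemma}\label{lem:chain}
Let $Y\subset\R^s$ be a finite, linearly ordered set of diameter at most $1$. It has a subsequence $y_0,\dots,y_k$ that starts at its first element, with $k\le2s\log_2(2T)$ and the following property. Put $d_i=y_i-y_{i-1}$. For every $y\in Y$ there is a $j\le k$ such that, for all $\norm w\le1$,
\begin{equation}\label{eq:chain}
\ip w{y-y_j}\le T^{-1/2}+\Big(\sum_{i=1}^j\ip w{d_i}^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Scan $Y$ in order. When the current subsequence ends in $y_j$, put $A_j=I/T+\sum_{i\le j}d_id_i^\top$, and append the next element $y$ if $(y-y_j)^\top A_j^{-1}(y-y_j)>1$. If $y$ is skipped, Cauchy--Schwarz gives $\ip w{y-y_j}\le(w^\top A_jw)^{1/2}$, which implies \eqref{eq:chain}. An element of the subsequence satisfies \eqref{eq:chain} with its own index.

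Each appended element at least doubles the determinant, and $TA_k$ has trace at most $s+kT$. Hence $2^k\le\det(TA_k)\le(1+kT/s)^s$. With $a=k/s$ we get $2^a\le(1+a)T\le2^{a/2}\cdot2T$, so $a\le2\log_2(2T)$.
\end{proof}

Suppose that the scores decrease along the chain. Then the Euclidean norm of the increments in \eqref{eq:chain} is at most their absolute sum, which is $\ip w{y_0-y_j}$. So no output beats $y_0$ by more than $T^{-1/2}$. The next lemma makes this cancellation stable under violations of the order.

\begin{lemma}\label{lem:monotone}
There is a set $H$ of at most $(k+1)\log_2(k+1)$ pairs $i<i'$ in $\{0,\dots,k\}$ such that, for all real $b_0,\dots,b_k$ and all $j\le k$,
\[
b_j-b_0+\Big(\sum_{i=1}^j(b_i-b_{i-1})^2\Big)^{1/2}\le4V,
\qquad V=\Big(\sum_{(i,i')\in H}(b_{i'}-b_i)_+^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Arrange the indices in a balanced binary search tree. Let $H$ contain the pairs in which one index is an ancestor of the other. Working down from the root, define $b_i'$ as the projection of $b_i$ onto $[L_i,U_i]$, where
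\[
L_i=\max\{b_a':a>i\text{ is an ancestor of }i\},\qquad
U_i=\min\{b_a':a<i\text{ is an ancestor of }i\},
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. By induction, $b'$ is nonincreasing in the index on every path from the root, so these intervals are nonempty. The lowest common ancestor of two indices lies between them. Thus the whole sequence $b'$ is nonincreasing.

Suppose $b_i'<b_i$. Then $b_i'=b_a'$ for an ancestor $a<i$; take the one closest to the root. If $b_a'<b_a$, the same reasoning would give a higher such ancestor. Hence $b_a\le b_a'$ and $b_i-b_i'\le b_i-b_a$. Symmetrically, if $b_i'>b_i$, then $b_i'-b_i\le b_a-b_i$ for an ancestor $a>i$. Different indices $i$ are charged to different pairs of $H$, so $\norm{b-b'}\le V$. The triangle inequality and monotonicity of $b'$ now give
\[
b_j-b_0\le b_j'-b_0'+2V,\qquad
\Big(\sum_{i\le j}(b_i-b_{i-1})^2\Big)^{1/2}\le b_0'-b_j'+2V .
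\]
Adding the two inequalities proves the claim.
\end{proof}

A \emph{tournament} on $Y$ orients every pair of distinct elements. We read an arc $y\to y'$ as a guess that $y$ is better than $y'$.

\begin{lemma}[Comparison design]\label{lem:design}
Let $Y\subset\R^s$ be finite, with at least two elements and diameter at most $1$. For every tournament on $Y$ there are an output $\tilde y\in Y$ and a nonempty multiset $D$ of at most $Cs\log^2T$ arcs such that, for all $\norm w\le1$,
\begin{equation}\label{eq:design}
\max_{y\in Y}\ip w{y-\tilde y}\le\sqrt{s/T}+6\Big(\sum_{(y\to y')\in D}\ip w{y'-y}_+^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
If $s\ge T$, any output and any single arc will do. Otherwise, order $Y$ by quicksort: choose a pivot $p$, put $\{y:y\to p\}$ before it and $\{y:p\to y\}$ after it, and recurse. Whenever $y$ precedes $y'$, either $y\to y'$, or $y\to p\to y'$ for the pivot $p$ that separated them.

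Take the chain of Lemma~\ref{lem:chain} for this order, and set $\tilde y=y_0$. For each $(i,i')\in H$, add to $D$ the arcs of a path of length at most two from $y_i$ to $y_{i'}$. If $D$ is empty, add any arc. The size bound follows from $k\le2s\log_2(2T)$ and $s<T$.

Apply Lemma~\ref{lem:monotone} with $b_i=\ip w{y_i}$. Together with \eqref{eq:chain}, it bounds the left side of \eqref{eq:design} by $T^{-1/2}+4V$. Since $(a+b)_+^2\le2a_+^2+2b_+^2$, the quantity $V^2$ is at most twice the sum in \eqref{eq:design}. Finally, $4\sqrt2\le6$.
\end{proof}

It remains to learn tournaments with small squared errors. For noiseless answers, the perceptron analysis bounds the sum of $|\xi_t|$ over mistakes by $\sqrt T$. We need a polylogarithmic bound on the sum of $\xi_t^2$. The difficulty is that most queries may be near ties with misleading answers, and the learner cannot tell which ones these are.

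\begin{lemma}[Online comparator]\label{lem:comparator}
There is a deterministic online procedure, with $T$ as its only parameter, that produces an odd function $p_t:\R^n\to[-1,1]$ before each round. For adaptively chosen $\norm{z_t}\le1$ and any $(\gamma,\kappa)$-reliable feedback,
\[
\E\sum_{t=1}^T\xi_t^2\,\mathbf 1\{\xi_t\,p_t(z_t)\le0\}\le C\Big(\gamma^2\,\E Q+\frac{\log^2T}{\kappa^2}\Big),
\]
where $Q$ is the number of rounds with $z_t\ne0$.
\end{lemma}
\begin{proof}
\emph{The procedure.} Let $J=\lceil\log_2T\rceil$ and $\mathcal G=\{2^{-j}:0\le j\le J\}$. An expert has a scale $\rho\in\mathcal G$, a rate $\eta$ with $4\eta\in\mathcal G$, a vector $v\in\R^n$ and a mass $W$. Initially there is one expert for each $(\rho,\eta)$, with $v=0$ and $W=(J+1)^{-2}$. Define its vote and the combined prediction by
\[
\beta(z)=\sgn\ip vz\;\mathbf 1\{|\ip vz|>2\rho\},\qquad
p_t(z)=\frac{\sum W\eta\,\beta(z)}{\sum W\eta\,|\beta(z)|}.
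\]
The sums run over all current experts, and $0/0=0$. After round $t$, write $\beta=\beta(z_t)$ and $p=p_t(z_t)$, and replace each expert by three children with the same scale and rate. Two have vectors $v\pm\rho z_t$ and mass $W/(2T)$ each. The third keeps $v$ and has mass
\[
(1-1/T)\,W\,\big(1+\eta\,o_t(\beta-|\beta|p)\big).
\]
The last factor lies in $[1/2,3/2]$, and $\sum W\eta(\beta-|\beta|p)=0$. Hence masses stay positive and sum to $1$.

\emph{One scale.} The claim is trivial if $\gamma>1$ or $\kappa<1/T$. Otherwise, fix a rate $\eta\in(\kappa/4,\kappa/2]$ and a scale $\rho\ge\gamma$. We follow one line of descendants of the initial expert $(\rho,\eta)$. Call round $t$ a \emph{correction} if its current member satisfies $|\ip{w^*-v}{z_t}|>\rho$. In a correction, follow the child with vector $v+\rho\sgn(\ip{w^*-v}{z_t})z_t$. This decreases $\norm{w^*-v}^2$ by at least $\rho^2$. In all other rounds, follow the child that keeps $v$. There are at most $\rho^{-2}$ corrections.

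Put $u_t=1-\beta p\in[0,2]$ if round $t$ is not a correction and $\beta\neq0$, and put $u_t=0$ otherwise. This number is determined before $o_t$. In the first case $\beta\xi_t>\rho\ge\gamma$, so $o_t\beta$ has conditional mean at least $2\kappa$. The last factor in the mass update is then $1+\eta o_t\beta u_t$. As $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, the conditional mean of its logarithm is at least
\[
2\kappa\eta u_t-\eta^2u_t^2\ge\kappa\eta u_t\ge\kappa^2u_t/4 .
\]
The final mass is at most $1$, and $T\ln(1-1/T)\ge-2$. Therefore
\[
0\ge-2\ln(J+1)-\rho^{-2}\ln(2T)-2+\frac{\kappa^2}4\,\E\sum_tu_t .
\]
Let $N_\rho$ count the rounds with $\xi_tp_t(z_t)\le0$ and $|\xi_t|>3\rho$. Such a round is either a correction, or has $\beta=\sgn\xi_t$ and hence $u_t\ge1$. It follows that
\begin{equation}\label{eq:scale}
\E N_\rho\le\frac{C\log T}{\kappa^2\rho^2}.
\end{equation}

\emph{All scales.} Let $\rho_0\le\max\{2\gamma,1/T\}$ be the smallest scale that is at least $\gamma$. Rounds with $|\xi_t|\le3\rho_0$ contribute at most $36\gamma^2Q+9$. Every other round has $3\rho<|\xi_t|\le6\rho$ for some scale $\rho\ge\rho_0$. These rounds contribute at most $36\sum_{\rho\ge\rho_0}\rho^2N_\rho$. Apply \eqref{eq:scale} to each of the at most $J+1$ terms.
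\end{proof}

Algorithm~\ref{alg:main} samples one comparison from the design, and trains the weights to imitate the design's distinguished output. The query rate $q$ equals $1$ except in Theorem~\ref{thm:shown}.

\begin{algorithm}[H]
\caption{SZO with Designed Comparisons}\label{alg:main}
\begin{algorithmic}
\STATE Input: horizon $T$, query rate $q\in(0,1]$. Set $w_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$. Form a tournament on $\Y(x_t)$ with $p_t(y-y')\ge0$ for each arc $y\to y'$.
\STATE Obtain $(\tilde y_t,D_t)$ from Lemma~\ref{lem:design}, applied in the active coordinates.
\STATE With probability $q$, draw $y_t\to y_t'$ uniformly from $D_t$. Otherwise set $y_t=y_t'=\tilde y_t$.
\STATE Observe $o_t$ and pass $(z_t,o_t)$ to the comparator of Lemma~\ref{lem:comparator}.
\STATE Update $w_{t+1}=w_t+\tilde y_t-\hat y(x_t,w_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
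For every $(\gamma,\kappa)$ such that the feedback is $(\gamma,\kappa)$-reliable, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:upper}
R_T\le C\sqrt{\bn}\,\log T\,\Big(\gamma+\frac{\log T}{\kappa\sqrt{qT}}\Big).
\end{equation}
The same bound holds for $\E\frac1T\sum_t\Delta(x_t,\tilde y_t)$.
\end{thm}
\begin{proof}
Let $V_t$ be the average of $\ip{w^*}{y'-y}_+^2$ over the arcs of $D_t$. If an arc with a positive term is queried, then $\xi_t<0\le p_t(z_t)$. Lemma~\ref{lem:comparator} thus gives
\[
q\,\E\sum_tV_t\le C\big(\gamma^2qT+\kappa^{-2}\log^2T\big).
\]
By Lemma~\ref{lem:design}, $\Delta(x_t,\tilde y_t)\le\sqrt{\bn(x_t)/T}+C\log T\sqrt{\bn(x_t)V_t}$. Cauchy--Schwarz yields
\[
\E\frac1T\sum_t\Delta(x_t,\tilde y_t)\le\sqrt{\bn/T}+C\sqrt{\bn}\,\log T\,\Big(\gamma^2+\frac{\log^2T}{\kappa^2qT}\Big)^{1/2},
\]
which proves the second assertion. By definition of the MAP output, $\ip{w_t}{w_{t+1}-w_t}\le0$. Each update has norm at most $1$, so $\norm{w_{T+1}}^2\le T$. Consequently,
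\[
\sum_t\big(F(w_t,x_t)-\Delta(x_t,\tilde y_t)\big)=\ip{w^*}{w_{T+1}}\le\sqrt T .
\]
Since $\bn\ge1$, the additional term $T^{-1/2}$ is absorbed in \eqref{eq:upper}.
\end{proof}

The design may be built on the vertices of the convex hull of $\Y(x_t)$, since one of them is optimal. Every vertex equals $\hat y(x_t,w_t+\bar u)$ for some $\bar u$ supported on the active features. Algorithm~\ref{alg:main} is then a sparse SZO method: it compares $F(\cdot,x_t)$ at two sparse perturbations of $w_t$, and changes active weights only. The comparator keeps exponentially many experts, so Theorem~\ref{thm:upper} bounds the amount of feedback and not the running time.

\subsection{Lower Bounds}

Our hard instance is binary tagging with word features. An input $x$ is uniform on $\{1,\dots,m\}^s$, a tagging is $y\in\{\pm1\}^s$, and
\begin{equation}\label{eq:tagging}
\phi(x,y)=\frac1{2\sqrt s}\sum_{i=1}^sy_i\,e_{i,x_i},\qquad
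w^*=\frac{\sigma}{\sqrt{sm}},\qquad\sigma\text{ uniform on }\{\pm1\}^{s\times m}.
\end{equation}
Here the $e_{i,j}$ are coordinate vectors, so $n=sm$ and $\bn(x)=s$. With $\cor(x,y)=\frac1s\sum_iy_i\sigma_{i,x_i}$, the loss is $\Delta(x,y)=(1-\cor(x,y))/(2\sqrt m)$. We allow the learner to predict by any function $g_t(x_t)$, where $g_t$ is determined by its random seed and the earlier rounds. The \emph{transcript} consists of the seed, the inputs and the answers.

\begin{lemma}\label{lem:info}
Let $I>0$ and $m=\lceil8I/s\rceil$. If the mutual information between $\sigma$ and the transcript is at most $I$, then $R_T\ge c\min\{1,\sqrt{s/I}\}$ for some $\sigma$.
\end{lemma}
\begin{proof}
Put $a_{i,j}=\E_x[g_t(x)_i\mid x_i=j]\in[-1,1]$, so that $\E_x\cor(x,g_t(x))=\ip a\sigma/(sm)$. For an independent copy $\sigma'$ and $\lambda>0$, the Donsker--Varadhan inequality gives
\[
\lambda\,\E\ip a\sigma\le I+\ln\E e^{\lambda\ip a{\sigma'}}\le I+\lambda^2sm/2 .
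\]
Optimizing $\lambda$ bounds the expected correlation by $\sqrt{2I/(sm)}\le1/2$. The expected loss in each round is therefore at least $1/(4\sqrt m)$.
\end{proof}

\begin{thm}\label{thm:lower}
For all $s,T,\gamma,\kappa$ and every learner, there is an instance with i.i.d.\ inputs, $\bn(x)=s$ and $(\gamma,\kappa)$-reliable feedback on which
\[
R_T\ge c\min\Big\{1,\ \sqrt s\,\Big(\frac{\gamma}{\sqrt{\log T}}+\frac1{\kappa\sqrt T}\Big)\Big\}.
\]
\end{thm}
\begin{proof}
It suffices to prove the bound for each term separately. First let $\Pr(o_t=1)=1/2+\kappa\sgn\xi_t$. Each answer has conditional divergence at most $4\kappa^2$ from a fair coin. The mutual information is at most the average divergence from any fixed transcript law, hence at most $4\kappa^2T$. Apply Lemma~\ref{lem:info}.

For $\gamma>0$, take $m=\lceil2\ln(8T)/(\gamma^2s)\rceil$. Answer $\sgn\xi_t$ if $|\xi_t|>\gamma$, and $+1$ otherwise. Consider the run with the same seed and inputs in which every answer is $+1$. It is independent of $\sigma$, so its predictions have expected correlation $0$. By Hoeffding's inequality, each of its queries has $|\xi_t|>\gamma$ with probability at most $2e^{-\gamma^2sm/2}\le1/(4T)$. The two runs thus coincide with probability at least $3/4$. In the actual run the expected correlation is at most $1/2$, and the expected loss is at least $1/(4\sqrt m)$.
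\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only in logarithmic factors, and immediately give the feedback complexity.

\begin{corr}
Let $\epsilon$ be below a small absolute constant, and let $n$ be unrestricted. Under $(0,\kappa)$-reliable feedback, $\widetilde\Theta\big(\bn/(\kappa\epsilon)^2\big)$ comparisons, one per input, are necessary and sufficient for $R_T\le\epsilon$.
\end{corr}

\section{Applications to Bandit Structured Prediction}

The proofs for this section are given in full in the supplementary material.

\paragraph{Logistic Feedback.}
Annotators tend to be less reliable on close pairs. Algorithm~\ref{alg:main} does not use $\gamma$ or $\kappa$, so we may choose them in the analysis. For the Bradley--Terry model, this shows that knowing the link improves the minimax rate by logarithmic factors at most.

\begin{corr}\label{cor:bt}
Suppose that $\Pr(o_t=\sgn\xi_t)\ge1/(1+e^{-|\xi_t|/\tau})$ whenever $\xi_t\ne0$, for an unknown $\tau>0$. Algorithm~\ref{alg:main} with $q=1$ satisfies
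\[
R_T\le C\sqrt{\bn}\,\log^2T\,\big(\sqrt\tau\,T^{-1/4}+T^{-1/2}\big).
\]
Even if equality holds and $\tau$ is known, every learner has $R_T\ge c\min\{1,\sqrt s\,(\sqrt\tau\,T^{-1/4}+T^{-1/2})\}$ on some instance with $\bn(x)=s$.
\end{corr}

\paragraph{Average Cumulative Loss.}
The learning curves of \cite{Source} record the loss of the perturbed outputs. This is the relevant measure when the annotator is also a user of the system. Define
\[
S_T=\E\,\frac1{2T}\sum_{t=1}^T\big(\Delta(x_t,y_t)+\Delta(x_t,y_t')\big).
\]
Its minimax exponent is $1/3$, even for noiseless answers. The reason is that a comparison does not reveal how much exploration costs.

\begin{thm}\label{thm:shown}
Under $(0,\kappa)$-reliable feedback, Algorithm~\ref{alg:main} with $q=\min\{1,(\bn\log^4T/(\kappa^2T))^{1/3}\}$ satisfies $S_T\le Cq$. Conversely, let $1024\ln(24T)\le s\le\kappa^2T$. For every learner there is an instance with i.i.d.\ inputs, $\bn(x)=s+1$ and $(0,\kappa)$-reliable feedback on which
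\[
S_T\ge c\,\Big(\frac s{\kappa^2T}\Big)^{1/3}.
\]
\end{thm}

\paragraph{An Efficient Update Rule for Lattices.}
Suppose that the outputs of each input are the source--sink paths of a directed acyclic graph with at most $L$ edges. The feature vector of a path is a sum of edge vectors $\phi_e$ of norm at most $1$, which together involve at most $s$ coordinates. This covers the linear-chain models and translation lists of \cite{Source}. We say that the noise is \emph{uniform} if a $(\gamma,1/2)$-reliable answer is flipped independently with known probability $1/2-\kappa$.

Dynamic programming finds a chain $y_0,\dots,y_k$ that starts at the MAP output and is approximately sorted by $w_t$. If $k=0$, we leave the weights unchanged. Otherwise we draw $i$ uniformly from $\{1,\dots,k\}$, show $(y_i,y_{i-1})$, and set
\begin{equation}\label{eq:rule}
w_{t+1}=w_t+k\Big(\frac12+\frac{o_t}{4\kappa}\Big)(y_i-y_{i-1}).
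\end{equation}
Without noise, this is a perceptron step whenever the annotator contradicts the chain.

\begin{thm}\label{thm:lattice}
For lattices with uniform noise, the chains can be computed with a number of arithmetic operations polynomial in $L,s,T$ and $1/\kappa$, so that rule \eqref{eq:rule}, started at $w_1=0$, satisfies
\[
R_T\le Cs\log T\,\Big(\gamma+\frac1{\kappa\sqrt T}\Big).
\]
\end{thm}

\section{Conclusion}

When preferences follow a linear score, the discontinuous MAP criterion can be minimized globally from one noisy bit per input. The amount of feedback needed is linear in the expected number of active features, up to logarithms. Two questions remain open. Our polynomial-time rule needs uniform noise and $\widetilde O(s^2/(\kappa\epsilon)^2)$ comparisons, and we do not know whether the optimal rate can be attained efficiently. Our results also give no guarantee for task losses whose ordering of the outputs is far from every linear score.

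\section*{Supplementary Material}
\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:bt}]
For $0\le a\le1$ we have $1/(1+e^{-a})\ge1/2+a/5$. The feedback is therefore $(\gamma,\gamma/(5\tau))$-reliable for every $0<\gamma\le\tau$. Theorem~\ref{thm:upper} with $\gamma=\min\{\tau,\sqrt\tau\,T^{-1/4}\}$ gives the upper bound.

For the lower bound, use instance \eqref{eq:tagging} with logistic answers. Let $P_w$ be the transcript law under parameter $w$, and let $\bar P$ be its mixture over $w\sim\mathcal N(0,\mu^2I_n)$. Change the mixing measure to $\mathcal N(w^*,\mu^2I_n)$ and apply Jensen's inequality. With $u$ standard Gaussian, this gives
\[
\KL(P_{w^*}\Vert\bar P)\le\frac1{2\mu^2}+\E_u\KL(P_{w^*}\Vert P_{w^*+\mu u})\le\frac1{2\mu^2}+\frac{T\mu^2}{8\tau^2}.
\]
The last step uses the chain rule, the bound $(a-b)^2/8$ on the divergence of Bernoulli laws with logits $a$ and $b$, and the independence of $u$ from the queries under $P_{w^*}$. Taking $\mu^2=2\tau/\sqrt T$ bounds the mutual information by $\sqrt T/(2\tau)$ for every $m$. It is also at most $T$, since the answers are binary. Apply Lemma~\ref{lem:info} with the smaller of these bounds.
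\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shown}]
A query round costs at most $1$, and every other round shows $\tilde y_t$ twice. By Theorem~\ref{thm:upper}, $S_T\le q+C\sqrt{\bn}\log^2T/(\kappa\sqrt{qT})$. Together with $S_T\le1$, this proves the upper bound.

\emph{Two instances.} Set
\[
\Lambda=\frac{\kappa^2T}s\ge1,\qquad r=\lceil\Lambda^{2/3}\rceil,\qquad m=16r,\qquad B=\frac{sr}{2048\kappa^2}\le\frac T2 .
\]
Extend the tagging task by an output $\star$ with feature vector $e_0/2$, where $e_0$ is a new coordinate. Let $w^*=\theta e_0+\sigma/(2\sqrt{sm})$ and $\Pr(o_t=1)=1/2+\kappa\sgn\xi_t$. A tagging has score $a\cor(x,y)$, where $a=1/(4\sqrt m)\le1/16$. In instance A we take $\theta=1/2$, so every tagging has loss at least $1/8$. In instance A$'$ we take $\theta=a$, so $\star$ has score $a/2$ and loss $a/2$. All probabilities below include the uniform choice of $\sigma$. Call a tagging \emph{good} if its correlation is at least $1/2$.

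\emph{A fixed rule rarely finds good taggings.} For a fixed map $g$ from inputs to outputs, let $\pi_g(\sigma)$ be the probability over $x$ that $g(x)$ is a good tagging. We claim that
\begin{equation}\label{eq:rare}
\Pr\nolimits_\sigma\big(\pi_g\ge e^{-s/256}\big)\le2e^{-sr/256}.
\end{equation}
We may assume that $g$ always returns a tagging. Draw independent inputs $x^1,\dots,x^r$. Then $\E\pi_g^r$ is the probability that all $g(x^l)$ are good. Call a position $(l,i)$ repeated if $x_i^l=x_i^{l'}$ for some $l'<l$. Given the earlier positions, this has probability at most $1/16$. By the Azuma--Hoeffding inequality, more than $sr/8$ positions are repeated with probability at most $e^{-sr/128}$.

If at most $sr/8$ positions are repeated and all $g(x^l)$ are good, then the terms $g(x^l)_i\sigma_{i,x^l_i}$ at the other positions sum to at least $3sr/8$. Given the inputs, these terms are independent uniform signs, so this has probability at most $e^{-9sr/128}$. Hence $\E\pi_g^r\le2e^{-sr/128}$, and Markov's inequality gives \eqref{eq:rare}.

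\emph{Limited exploration does not help.} Call a round exploratory if it shows a tagging. Let $\mathcal E$ be the event that at most $B$ rounds are exploratory. Truncate the learner so that it shows only $(\star,\star)$ after $\lfloor B\rfloor$ exploratory rounds. This leaves its run unchanged on $\mathcal E$.

For the truncated learner, let $P$ be the joint law of $\sigma$ and the transcript in instance A. Let $P_0$ be the law when all answers are fair coins. The likelihood ratio of one answer has conditional second moment at most $1+4\kappa^2$ under $P_0$, and equals $1$ outside exploratory rounds. Thus
\[
\E_{P_0}(dP/dP_0)^2\le(1+4\kappa^2)^B\le e^{sr/512}.
\]
Each of the $2T$ shown outputs has the form $g(x_t)$, where $g$ is determined by the seed and the earlier rounds. Under $P_0$, the map $g$ is independent of $\sigma$. By \eqref{eq:rare} and Cauchy--Schwarz, $P(\pi_g\ge e^{-s/256})\le2e^{-s/1024}$. Since $x_t$ is independent of $(g,\sigma)$, a good tagging is ever shown with probability at most $6Te^{-s/1024}\le1/4$.

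\emph{The two cases.} Return to the original learner. If $\mathcal E$ has probability at most $1/2$ in instance A, then $S_T\ge B/(32T)\ge c\Lambda^{-1/3}$ there. Otherwise, with probability at least $1/4$, the run in A satisfies $\mathcal E$ and shows no good tagging. On this event every query has the same $\sgn\xi_t$ in both instances. Using the same $\sigma$, seed, inputs and noise, the run in A$'$ is then identical. It shows $(\star,\star)$ at least $T/2$ times, so $S_T\ge a/16\ge c\Lambda^{-1/3}$ in A$'$. In either case the bound holds on average over $\sigma$, and hence for some $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
\emph{The chain.} Fix a round and work in $s$ coordinates that contain the supports of the edge vectors. Define the level of a path by
\[
\ell(y)=\sum_{e\in y}\lfloor L\ip{w_t}{\phi_e}\rfloor/L,
\qquad\text{so that}\qquad0\le\ip{w_t}y-\ell(y)\le1 .
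\]
Start with $y_0=\hat y(x_t,w_t)$. For the current chain $y_0,\dots,y_j$, put $d_i=y_i-y_{i-1}$, $M_j=[\,T^{-1/2}I_s,\ d_1,\dots,d_j\,]$ and $A_j=M_jM_j^\top$. Visit the levels in decreasing order. As long as the current level contains a path $y$ with
\begin{equation}\label{eq:test}
\norm{M_j^\top A_j^{-1}(y-y_j)}_\infty>1,
\end{equation}
append such a path to the chain.

The vector in \eqref{eq:test} has squared Euclidean norm $(y-y_j)^\top A_j^{-1}(y-y_j)$. The determinant argument of Lemma~\ref{lem:chain} therefore gives $k\le K:=2s\log_2(2T)$. Moreover, $\ip{w_t}{d_i}\le1$ for all $i$, because $y_0$ is a MAP output and the levels of $y_1,\dots,y_k$ do not increase.

When a level is completed, each of its paths satisfies $y-y_j=M_j\alpha$ with $\norm\alpha_\infty\le1$. Thus $\ip{w^*}{y-y_j}\le\sqrt{s/T}+\sum_{i\le j}|\ip{w^*}{d_i}|$. Adding $\ip{w^*}{y_j-y_0}=\sum_{i\le j}\ip{w^*}{d_i}$ and maximizing over $y$ gives
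\begin{equation}\label{eq:ell1}
F(w_t,x_t)\le\sqrt{s/T}+2Z_t,\qquad Z_t=\sum_{i=1}^k\ip{w^*}{d_i}_+ .
\end{equation}

\emph{The loss.} Let $h=1/2+o_t/(4\kappa)$, so $|h|\le1/(2\kappa)$. Given the past and the sampled index $i$, the mean of $h$ is the probability that the unflipped answer is $+1$. It lies in $[0,1]$, equals $1$ if $\ip{w^*}{d_i}>\gamma$, and equals $0$ if $\ip{w^*}{d_i}<-\gamma$. Averaging over $i$, conditionally on the past and $x_t$, we get
\[
\E\ip{w^*}{w_{t+1}-w_t}\ge Z_t-K\gamma,\qquad
\E\norm{w_{t+1}}^2\le\norm{w_t}^2+2K+\frac{K^2}{4\kappa^2}\le\norm{w_t}^2+\frac{K^2}{\kappa^2}.
\]
Summing over rounds gives $\E\sum_tZ_t\le K\gamma T+\E\norm{w_{T+1}}\le K\gamma T+K\sqrt T/\kappa$. With \eqref{eq:ell1}, this proves the bound on $R_T$.

\emph{The running time.} We always have $\norm{w_t}\le TK/\kappa$. Partial paths therefore have $O(L^2TK/\kappa)$ possible levels. Dynamic programming over pairs of a node and a partial level maximizes any linear function over the paths of a given level. Test \eqref{eq:test} takes at most $2(s+K)$ such maximizations, one for each coordinate and sign. Each test either appends a path or completes a level, so the total work is polynomial.
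\end{proof}

\end{document}
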